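# Exact sample complexity of least-squares problems with stochastic uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of the expected least-squares residual when the $m\times n$ regression data depend arbitrarily on random parameters. Following Calafiore and Dabbene, we assume that a minimizer lies in a known ball on which the residual has variation at most $V$, and we seek an $\varepsilon V$-suboptimal solution with probability $1-\alpha$. They showed that minimizing the empirical mean succeeds with $O(\varepsilon^{-2}(n\ln(1/\varepsilon)+\ln(1/\alpha)))$ samples. We give an explicit bound of order $\varepsilon^{-2}\ln(2/\alpha)+\varepsilon^{-1}\ln r$, where $r=\min(m,n)$. We then determine the worst-case sample size within a factor $1+o(1)$ as $\varepsilon,\alpha\to0$, uniformly in $m$ and $n$. It equals $\ln(1/\alpha)/(2\varepsilon^2)$ as long as $r\le\alpha^{-1/(8\varepsilon)}$, and grows with $r$ according to an explicit formula beyond this threshold. In the same limit, the best possible procedure that knows $V$ needs $(1+o(1))\ln(1/\alpha)/(8\varepsilon^2)$ samples in every dimension.

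*Keywords:* Least-squares; Uncertainty; Sample complexity; Randomized algorithms; Matrix concentration; Regularization

## 1. Introduction

The data of a least-squares (LS) problem often depend on parameters that are known only statistically. Let $A(\delta)\in\mathbb R^{m,n}$ and $y(\delta)\in\mathbb R^m$ be functions of a random parameter $\delta\in\Delta$, and set

$$f(x,\delta)\doteq\|A(\delta)x-y(\delta)\|^2,\qquad \phi(x)\doteq E_\delta[f(x,\delta)].$$

The problem of least-squares with stochastic uncertainty (LSSU) is to minimize $\phi$. Since the expectation is rarely computable, one draws $N$ independent samples and minimizes the empirical mean

$$\hat\phi(x)\doteq\frac1N\sum_{i=1}^N f(x,\delta^{(i)}).$$

Calafiore and Dabbene [3, Theorem 2] analyzed this method when $\phi$ has a minimizer in a ball $\mathcal X$ on which $f$ varies by at most $V$. They proved that if

$$N\ge\frac{128}{\varepsilon^2}\Big[\ln\frac8\alpha+9n\Big(\ln\frac{32\mathrm e}{\varepsilon}+\ln\ln\frac{32\mathrm e}{\varepsilon}\Big)\Big],\tag{1}$$

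then, with probability at least $1-\alpha$, the empirical minimizer is $\varepsilon V$-suboptimal provided it falls in $\mathcal X$.

Later work improves on (1). The closest result is that of Carmon, Livni and Yehudayoff [4], which gives $N=O(\varepsilon^{-1}n\ln(1/\varepsilon)+\varepsilon^{-2}\ln(1/\alpha))$ for all bounded convex Lipschitz losses on a ball. In that class a term $n/\varepsilon$ is necessary [7]. For quadratic losses, two-sided matrix concentration [17] gives $N=O(\varepsilon^{-2}\ln(n/\alpha))$. Dimension-free bounds are known for other estimators, such as regularized empirical minimizers [11,15] and stochastic gradient methods [13]. The latter attain the order $\varepsilon^{-2}\ln(1/\alpha)$, and order $\varepsilon^{-2}$ is necessary already for scalar responses [16]. Faster rates hold under conditions that the variation bound does not provide, such as exp-concavity [14] or a nondegenerate Hessian [1,10]. To our knowledge, neither the joint dependence on dimension and accuracy for the empirical minimizer nor the leading constants have been determined for LSSU.

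We obtain three results under the assumptions of [3]. Write $r=\min(m,n)$.

* For all $\varepsilon,\alpha\in(0,1)$, a sample size of order $\varepsilon^{-2}\ln(2/\alpha)+\varepsilon^{-1}\ln r$ suffices for every empirical minimizer over $\mathcal X$. The dimension thus enters only logarithmically, and it does not multiply $\varepsilon^{-2}$.
* As $\varepsilon,\alpha\to0$, we find the exact worst-case sample size of this method, uniformly in $m,n$. This is our main result. The dimension has no first-order effect until $\ln r$ reaches $\ln(1/\alpha)/(8\varepsilon)$.
* In the same limit, we find the exact sample size of the best procedure that knows $V$. Below the above threshold, empirical minimization uses four times as many samples.

Section 1.1 fixes the setting, and Section 2 gives the explicit bound. The main result is Theorem 2 in Section 3. Section 4 treats general procedures, Section 5 evaluates the bounds numerically, and Section 6 concludes.

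### 1.1. Notation and assumptions

An *instance* consists of measurable functions $A,y$, a distribution of $\delta$ for which $\phi$ is finite, a ball $\mathcal X=\{x:\|x-x_0\|\le R\}$ and a constant $V>0$. As in [3], we assume:

* **(A1)** $\mathcal X$ contains a minimizer $x^*$ of $\phi$ over $\mathbb R^n$.
* **(A2)** $f(x,\delta)-f(x',\delta)\le V$ for all $x,x'\in\mathcal X$ and $\delta\in\Delta$.

The relative error of a point $x$ is $\mathcal E(x)\doteq(\phi(x)-\phi(x^*))/V$.

Our upper bounds for the empirical mean hold simultaneously for all minimizers of $\hat\phi$ over $\mathcal X$. These include the unconstrained solution of [3] whenever it lies in $\mathcal X$. Our lower bounds use finitely supported data, which can be realized by step functions of a uniform $\delta\in[0,1]$.

After translating and rescaling, we take $x_0=0$ and $R=V=1$. Then

$$f(x,\delta)=x^TH(\delta)x+2b(\delta)^Tx+f(0,\delta),\qquad H=A^TA,\quad b=-A^Ty.$$

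Bars denote expectations and hats denote empirical means. Put

$$g\doteq Hx^*+b,\qquad D\doteq\hat H-\bar H,\qquad \xi\doteq\hat b-\bar b.$$

By (A1) we have $\bar g=0$, so that

$$\hat g=\xi+Dx^*,\qquad \mathcal E(x)=(x-x^*)^T\bar H(x-x^*).$$

Throughout, $t\doteq\ln(1/\alpha)$ and $C$ denotes an absolute constant that may change from line to line. We use McDiarmid's inequality in the following form: if changing one sample changes a statistic by at most $K/N$, then the statistic exceeds its mean by more than $K\sqrt{q/(2N)}$ with probability at most $\mathrm e^{-q}$.

## 2. An explicit bound on the sample size

We first translate (A2) into bounds on the coefficients.

**Lemma 1.** *For every $\delta$,*

$$0\preceq H\preceq I,\qquad \operatorname{tr}H\le r,\qquad \|b\|\le\tfrac14,\qquad \|g-x^*/2\|\le\tfrac34 .$$

**Proof.** For a unit vector $w$, assumption (A2) gives $2w^THw=f(w,\delta)+f(-w,\delta)-2f(0,\delta)\le2$ and $4b^Tw=f(w,\delta)-f(-w,\delta)\le1$. The trace bound follows from $\operatorname{rank}H\le r$. Finally, $g-x^*/2=(H-I/2)x^*+b$. □

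Only a lower bound on the empirical Hessian is needed. The next lemma is a variant of [8, Theorem 2], and we follow the proof given there.

**Lemma 2.** *Let $\eta,\zeta>0$ and $c=1-\mathrm e^{-\eta}$. Except on an event of probability at most $(\eta-c)Nr/(\mathrm e^\zeta-\zeta-1)$,*

$$c\,\bar H\preceq\eta\hat H+(\zeta/N)I.\tag{2}$$

**Proof.** For a fixed symmetric matrix $K$ and independent symmetric random matrices $X_i$, iterating [17, Corollary 3.3] gives

$$E\operatorname{tr}\exp\Big(K+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(K+\sum_i\ln E\,\mathrm e^{X_i}\Big).$$

Since $0\preceq H\preceq I$, we have $\mathrm e^{-\eta H}\preceq I-cH$, and hence $\ln E\,\mathrm e^{-\eta H}\preceq-c\bar H$. Thus $Y=N(c\bar H-\eta\hat H)$ satisfies $E\operatorname{tr}\mathrm e^Y\le n$, and

$$E\operatorname{tr}(\mathrm e^Y-Y-I)\le-\operatorname{tr}EY\le(\eta-c)Nr.$$

The function $\mathrm e^u-u-1$ is nonnegative on $\mathbb R$ and increasing for $u>0$. Markov's inequality therefore gives the stated bound on $\Pr\{\lambda_{\max}(Y)>\zeta\}$. □

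As in [4], we now treat the gradient at $x^*$ separately from the nonnegative remainder. Lemma 2 takes the place of the covering argument used there.

**Theorem 1.** *Assume (A1)–(A2). Let $\varepsilon,\alpha\in(0,1)$ and*

$$N\ge\max\Big\{\frac{12}{\varepsilon^2}\ln\frac6\alpha,\ \frac{80}{\varepsilon}\ln\frac{28r}{\alpha\varepsilon}\Big\}.\tag{3}$$

*Then, with probability at least $1-\alpha$, every minimizer $\hat x$ of $\hat\phi$ over $\mathcal X$ satisfies $\mathcal E(\hat x)\le\varepsilon$.*

**Proof.** Let $u=\hat x-x^*$. First-order optimality gives $u^T(\hat Hu+\hat g)\le0$, so

$$u^T\hat Hu\le Z\doteq\|\hat g\|+\hat g^Tx^*.$$

By Lemma 1, $EZ\le3/(4\sqrt N)$, and changing one sample changes $Z$ by at most $3/N$. By the McDiarmid and Cauchy–Schwarz inequalities, with probability at least $1-\alpha/2$,

$$Z\le\frac{3}{4\sqrt N}+3\sqrt{\frac{\ln(2/\alpha)}{2N}}\le\frac94\sqrt{\frac{1+\ln(2/\alpha)}N}\le0.65\,\varepsilon.$$

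Apply Lemma 2 with $\eta=1/2$ and $\zeta=N\varepsilon/64$. Then $c>0.393$ and $\zeta\ge\frac54\ln\frac{28r}{\alpha\varepsilon}>4$. Since $\zeta\mathrm e^{-\zeta/5}\le5/\mathrm e$ and $(1+\zeta)\mathrm e^{-\zeta}\le5\mathrm e^{-4}$, we have $\zeta/(\mathrm e^\zeta-\zeta-1)\le2.03\,\mathrm e^{-4\zeta/5}$. Hence (2) fails with probability at most

$$0.107\cdot\frac{64r}{\varepsilon}\cdot2.03\cdot\frac{\alpha\varepsilon}{28r}<\frac\alpha2.$$

When both estimates hold, $\|u\|\le2$ gives

$$0.393\,\mathcal E(\hat x)\le0.325\,\varepsilon+\varepsilon/16<0.393\,\varepsilon.\qquad\square$$

## 3. Exact sample size for empirical mean minimization

Two effects limit the accuracy of $\hat x$: noise in the linear term, and directions whose curvature the sample has missed. Their scales turn out to be, respectively,

$$s\doteq\sqrt{\frac{t}{8N}},\qquad \tau\doteq\frac{\ln r}{N}.$$

Both effects displace $\hat x$, so they compete for the unit radius of $\mathcal X$. We shall prove that the worst-case error is asymptotically

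$$\Phi\doteq\max_{0\le a\le1}\big[s(1+a)+\tau(1-a^2)\big]=\begin{cases}2s,&\tau\le s/2,\\ \big(\sqrt\tau+s/(2\sqrt\tau)\big)^2,&\tau>s/2.\end{cases}\tag{4}$$

This quantity is strictly decreasing in $N$, and the two cases meet at $\Phi=t/(8\ln r)$. Solving $\Phi=\varepsilon$ for $N$ gives

$$\Psi\doteq\begin{cases}\dfrac{t}{2\varepsilon^2},&8\varepsilon\ln r\le t,\\[3mm] \dfrac{\ln r}{\varepsilon}\Big(1-\sqrt{\dfrac{t}{32\,\varepsilon\ln r}}\Big)^{-2},&8\varepsilon\ln r>t.\end{cases}\tag{5}$$

To obtain uniform statements, we argue along an arbitrary sequence of instances and parameters such that

$$\varepsilon\to0,\qquad p\doteq9N\varepsilon^2\to\infty.\tag{6}$$

The dimensions may vary freely along the sequence. Inequalities are understood to hold from some term on. All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic, and may depend on constants that have been declared fixed.

Suppose also that $s\le\varepsilon$. Then $t\le8N\varepsilon^2$, so $\mathrm e^{-p}=o(\alpha)$. Moreover, Lemma 1 and McDiarmid's inequality give, with probability at least $1-\alpha/2$,

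$$\|\xi\|\le\frac1{4\sqrt N}+\sqrt{\frac{\ln(2/\alpha)}{8N}}=s+o(\varepsilon).\tag{7}$$

We also use a consequence of Bousquet's inequality [2]. Let $X_1,\dots,X_k$ be i.i.d. centered random vectors with $\|X_i\|\le K$, $E\|X_i\|^2\le\sigma_0^2$, and $E(w^TX_i)^2\le\sigma^2$ for all unit vectors $w$. For every $q>0$, with probability at least $1-\mathrm e^{-q}$,

$$\Big\|\sum_iX_i\Big\|\le2\sigma_0\sqrt k+\sigma\sqrt{2kq}+\tfrac43Kq.\tag{8}$$

Taking $\sigma=\sigma_0$ and integrating the tail gives, for $p\ge1$,

$$\Big(E\Big\|\sum_iX_i\Big\|^p\Big)^{1/p}\le C\big(\sigma_0\sqrt{kp}+Kp\big).\tag{9}$$

The key step compares the regularized empirical solution with a surrogate that is affine in the sample. Comparisons of this kind are familiar in ridge regression [9]. Here we control $D$ on a single data-dependent vector, which makes the estimate free of the dimension.

**Lemma 3.** *Assume (6), fix $\kappa>0$, and define*

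$$\lambda=\kappa\varepsilon,\quad S=\bar H+\lambda I,\quad d=-S^{-1}(\hat g+\lambda x^*),\quad z=x^*+d,\quad \tilde x=-(\hat H+\lambda I)^{-1}\hat b.$$

*With probability at least $1-3\mathrm e^{-p}$, the following hold:*

* *(a) $\|\hat g\|\le4\varepsilon$ and $\|d\|\le1+4/\kappa$;*
* *(b) $\|Dd\|=o(\varepsilon)$;*
* *(c) $\|\tilde x-z\|=o(1)$ and $(\tilde x-z)^T\hat H(\tilde x-z)=o(\varepsilon)$;*
* *(d) $d^T\bar Hd\le\|\xi\|\,\|d\|-\lambda z^Td+o(\varepsilon)$.*

**Proof.** (a) Apply (8) to $g$, with $\sigma=\sigma_0=3/4$, $K=5/4$ and $q=p$. This gives $\|\hat g\|\le\frac34\sqrt{18}\,\varepsilon+o(\varepsilon)\le4\varepsilon$. The bound on $d$ follows from $S\succeq\lambda I$.

(b) Let $D_i=H(\delta^{(i)})-\bar H$ and $\psi_j=g(\delta^{(j)})+\lambda x^*$. Then

$$-Dd=N^{-2}\sum_{i,j}D_iS^{-1}\psi_j.$$

The terms with $i=j$ contribute at most $C/(\lambda N)$ in norm, which is $o(\varepsilon)$ by (6).

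For the other terms we use the standard decoupling by a random partition [5]. Their sum is four times the average, over all subsets $J\subseteq\{1,\dots,N\}$, of

$$U_J=\sum_{i\in J}D_iw_J,\qquad w_J=S^{-1}\sum_{j\notin J}\psi_j.$$

Fix $J$, put $W=\|\sum_{j\notin J}\psi_j\|$, and condition on the samples outside $J$. The vectors $D_iw_J$, $i\in J$, are then i.i.d. and centered, with norm at most $W/\lambda$. Since $H^2\preceq H$, their second moment is at most $w_J^T\bar Hw_J\le W^2/\lambda$.

Applied to $g$, inequality (9) gives $(EW^p)^{1/p}\le N\lambda+C(\sqrt{Np}+p)=O(N\varepsilon)$. Applying (9) conditionally to $U_J$, we obtain

$$(E\|U_J\|^p)^{1/p}\le C\Big(\sqrt{\frac{Np}\lambda}+\frac p\lambda\Big)(EW^p)^{1/p}=O(N^2\varepsilon^{3/2}),$$

uniformly in $J$. By the Minkowski and Markov inequalities, the terms with $i\ne j$ contribute $O(\varepsilon^{3/2})$ to $\|Dd\|$, except with probability $\mathrm e^{-p}$.

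(c) We have $(\hat H+\lambda I)z+\hat b=\hat g+\lambda x^*+Sd+Dd=Dd$. Hence $z-\tilde x=(\hat H+\lambda I)^{-1}Dd$. The two quantities in (c) are therefore at most $\|Dd\|/\lambda$ and $\|Dd\|^2/\lambda$, and (b) applies.

(d) Apply (8) to $X_i=S^{-1/2}D_ix^*$, with $K=\sigma_0=\lambda^{-1/2}$. We may take $\sigma=1$, since for every unit vector $w$,

$$E(w^TS^{-1/2}Hx^*)^2\le E\big[(w^TS^{-1/2}HS^{-1/2}w)(x^{*T}Hx^*)\big]\le1.$$

Thus, except with probability $\mathrm e^{-p}$,

$$\|S^{-1/2}Dx^*\|\le\frac2{\sqrt{\lambda N}}+\sqrt{\frac{2p}N}+\frac{4p}{3N\sqrt\lambda}=o(\sqrt\varepsilon).$$

By (a), $\|S^{1/2}d\|\le(\|\hat g\|+\lambda)/\sqrt\lambda=O(\sqrt\varepsilon)$. It follows that $|d^TDx^*|=o(\varepsilon)$. The definition of $d$ gives $\bar Hd=-\xi-Dx^*-\lambda z$, and multiplying by $d^T$ proves (d). □

We can now state the main result.

**Theorem 2.** *For every $\omega\in(0,1)$ there is $\varepsilon_0>0$, depending only on $\omega$, such that the following holds for all $\varepsilon,\alpha\in(0,\varepsilon_0)$ and all $m,n$, with $\Psi$ given by (5).*

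*(i) If $N\ge(1+\omega)\Psi$, then on every instance satisfying (A1)–(A2), with probability at least $1-\alpha$, every minimizer $\hat x$ of $\hat\phi$ over $\mathcal X$ satisfies $\mathcal E(\hat x)\le\varepsilon$.*

*(ii) If $N=\lfloor(1-\omega)\Psi\rfloor$, there is an instance of size $m\times n$ satisfying (A1)–(A2) on which the following event has probability greater than $\alpha$: the unconstrained minimum-norm minimizer of $\hat\phi$ lies in $\mathcal X$, and every minimizer $\hat x$ over $\mathcal X$ satisfies $\mathcal E(\hat x)>\varepsilon$.*

**Proof.** It suffices to prove each assertion for all late terms of an arbitrary sequence with $\varepsilon,\alpha\to0$.

*Part (i).* The function in (4) is nondecreasing and homogeneous of degree one in $(s,\tau)$. Therefore

$$\max(2s,\tau)\le\Phi\le\varepsilon/\sqrt{1+\omega}.$$

In particular $N\varepsilon^2\ge t/2$, so (6) holds.

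Fix $\theta\in(0,1/2)$. Apply Lemma 2 with $\eta=\ln(1/\theta)$ and $\zeta=\ln r+\ln N+p$. Except with probability $O(\mathrm e^{-p})$,

$$(1-\theta)\,w^T\bar Hw\le\ln(1/\theta)\,w^T\hat Hw+(\tau+o(\varepsilon))\|w\|^2\quad\text{for all }w.\tag{10}$$

We work on the event where (7) and (10) hold, together with the conclusions of Lemma 3 for $\kappa=k\theta$, $k=1,\dots,\lceil\theta^{-2}\rceil$. Its probability is at least $1-\alpha/2-o(\alpha)\ge1-\alpha$.

Let $\hat x$ be any minimizer over $\mathcal X$, and put $u=\hat x-x^*$. There is a multiplier $\nu\ge0$ with

$$(\hat H+\nu I)\hat x+\hat b=0,\qquad \nu(1-\|\hat x\|)=0.$$

Suppose first that $\nu\ge\varepsilon/\theta$. Then $\|\hat x\|=1$, so $u^T\hat x\ge\|u\|^2/2$. Multiplying $\hat Hu+\nu\hat x=-\hat g$ by $u^T$ gives

$$u^T\hat Hu+\nu\|u\|^2/2\le4\varepsilon\|u\|.$$

Hence $\|u\|\le8\theta$ and $u^T\hat Hu\le32\theta\varepsilon$. By (10), $\mathcal E(\hat x)\le C\sqrt\theta\,\varepsilon$.

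Suppose now that $\nu<\varepsilon/\theta$. Choose $\lambda=k\theta\varepsilon$ from the above grid with $0<\lambda-\nu\le\theta\varepsilon$, and let $d,z,\tilde x$ be as in Lemma 3. Then

$$\hat x-\tilde x=G\hat x,\qquad G=(\lambda-\nu)(\hat H+\lambda I)^{-1},\qquad 0\preceq G\preceq I.$$

Diagonalizing $\hat H$ shows that

$$G^2+(I-G)^2\preceq I,\qquad \lambda G\preceq\theta\varepsilon I,\qquad G\hat HG\preceq\frac{(\lambda-\nu)^2}{4\lambda}I\preceq\frac{\theta\varepsilon}4I.$$

Put $v=\hat x-z$ and $a=\min(\|z\|,1)$. These inequalities and Lemma 3(c) give

$$\|d\|\le1+a+o(1),\quad \|v\|^2\le1-a^2+o(1),\quad \lambda\|v\|\le\theta\varepsilon+o(\varepsilon),\quad v^T\hat Hv\le\theta\varepsilon.\tag{11}$$

Since $u=d+v$, it remains to bound the three terms in

$$\mathcal E(\hat x)=d^T\bar Hd+2d^T\bar Hv+v^T\bar Hv.$$

For the first term, note that $-z^Td=z^Tx^*-\|z\|^2\le1-a$. Also, $\lambda(1-a)\le\theta\varepsilon+o(\varepsilon)$. Indeed, if $\nu=0$ then $\lambda=\theta\varepsilon$, while if $\nu>0$ then $\|\hat x\|=1$ and $1-a\le\|v\|$. Lemma 3(d) and (7) now give

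$$d^T\bar Hd\le s(1+a)+\theta\varepsilon+o(\varepsilon).$$

For the second term, this bound and Lemma 3(b) imply $d^T\hat Hd\le2\varepsilon$. By the Cauchy–Schwarz inequality and (11),

$$d^T\bar Hv=d^T\hat Hv-v^TDd\le\sqrt{2\theta}\,\varepsilon+o(\varepsilon).$$

For the third term, (10) and (11) give

$$v^T\bar Hv\le\tau(1-a^2)+C\sqrt\theta\,\varepsilon+o(\varepsilon).$$

In both cases for $\nu$, we conclude that $\mathcal E(\hat x)\le\Phi+C\sqrt\theta\,\varepsilon+o(\varepsilon)$. Choosing $\theta$ with $C\sqrt\theta<1-(1+\omega)^{-1/2}$ proves (i).

*Part (ii).* Now $\Phi\ge\varepsilon/\sqrt{1-\omega}$ and $\Phi=O(\varepsilon)$, so $s,\tau=O(\varepsilon)$. We combine one noisy coordinate with a block of rarely observed coordinates. The use of unobserved coordinates, with a small perturbation to make the minimizer unique, goes back to [15].

Fix $\theta\in(0,1/2)$ such that $\rho=1-\theta$ satisfies $\rho^3>\sqrt{1-\omega}$. Let $a^*$ attain the maximum in (4), and put

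$$a=\max(a^*,\theta),\qquad \beta=\sqrt{1-a^2},\qquad h=\frac{(1+\theta)\rho s}{\rho+a},\qquad q=\frac{\rho\tau}\theta.$$

Both $h$ and $q$ tend to zero. Let $\delta=(T,B_2,\dots,B_r)$ have independent components, where $\Pr\{T=0\}=\theta$, $\Pr\{T=\pm1\}=\rho/2$, and each $B_j$ is Bernoulli with mean $q$. For a small $\iota>0$, consider

$$h(x_1+\rho)^2-\frac T2x_1+\sum_{j=2}^r\big(\mathbf 1_{\{T=0\}}B_j+\iota^j\big)x_j^2+\iota\Big(\sum_{j=2}^rx_j-\beta\Big)^2.\tag{12}$$

If $\tau\le s/2$, then $a=1$. In that case we keep only the first two terms of (12) and disregard everything below that concerns $j\ge2$. Otherwise, $\ln r>Ns/2\to\infty$.

The function (12) is a strictly convex quadratic in at most $r$ variables. Up to an additive constant, it is therefore an LS residual with at most $r$ rows, and we pad the data with zeros to size $m\times n$. We choose $\iota$ last, after $N$ and $r$ are fixed. There are finitely many possible samples, so all limits as $\iota\to0$ are uniform over them.

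The terms $Tx_1/2$ and $\mathbf 1_{\{T=0\}}\sum_jB_jx_j^2$ each vary by at most $1$ on the unit ball, and they are never both present. Thus (A2) holds with $V=1+5h$ for small $\iota$.

For positive weights $w_j$, the minimizer of $\sum_jw_jx_j^2+\iota(\sum_jx_j-\beta)^2$ is

$$x_j=\frac{\beta\,w_j^{-1}}{\iota^{-1}+\sum_kw_k^{-1}}.\tag{13}$$

The weights in $\phi$ are $\rho\tau+\iota^j$. Hence $x^*\to(-\rho,0,\dots,0)$ as $\iota\to0$, and (A1) holds for small $\iota$.

Call an index $j\ge2$ *unseen* if $\mathbf 1_{\{T=0\}}B_j=0$ in every sample. Consider the event on which some index is unseen and the sample mean $\hat T$ satisfies

$$4\rho s<\hat T<4(1+\theta)\rho s.\tag{14}$$

We first show that this event has probability greater than $\alpha$. The variable $T$ is bounded and centered, with variance $\rho$. Also $s\to0$ and $Ns^2=t/8\to\infty$. By the moderate deviation principle [6, Theorem 3.7.1], the probability of (14) is

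$$\exp\Big(-(1+o(1))\frac{N(4\rho s)^2}{2\rho}\Big)=\alpha^{\rho+o(1)}.$$

Let $M$ be the number of samples with $T=0$. By Hoeffding's inequality, $\Pr\{M>(1+\theta)\theta N\}\le\mathrm e^{-2\theta^4N}$, which is $o(\alpha)$ because $t/N\to0$. Condition on any values of the $T$'s with $M\le(1+\theta)\theta N$. The $r-1$ indices are then independently unseen, each with probability

$$(1-q)^M\ge\exp\Big(-\frac{qM}{1-q}\Big)\ge r^{-(1-\theta^2)/(1-q)}.$$

So some index is unseen with conditional probability $1-o(1)$. The event therefore has probability at least $\alpha^{\rho+o(1)}>\alpha$.

On this event, let $\hat x$ be the unconstrained minimum-norm minimizer of $\hat\phi$. Its first coordinate satisfies

$$\frac{\rho+a}{1+\theta}<\hat x_1+\rho=\frac{\hat T}{4h}<\rho+a,$$

so that $-a\le a-2\theta<\hat x_1<a$. By (13), as $\iota\to0$, the coordinate with the largest unseen index tends to $\beta$, and all other coordinates with $j\ge2$ tend to zero. Hence $\|\hat x\|^2\to\hat x_1^2+\beta^2<1$, and $\hat x\in\mathcal X$ for small $\iota$. Furthermore,

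$$\lim_{\iota\to0}\big[\phi(\hat x)-\phi(x^*)\big]=h(\hat x_1+\rho)^2+\rho\tau\beta^2\ge\frac{\rho^2}{1+\theta}\big[s(1+a)+\tau(1-a^2)\big]\ge\rho^3\Phi.$$

The last step holds because the bracket is at least $\Phi-\tau\theta^2\ge(1-\theta^2)\Phi$. Since $V\to1$ and $\rho^3>\sqrt{1-\omega}$, we obtain $\mathcal E(\hat x)>\varepsilon$. By strict convexity, every minimizer over $\mathcal X$ agrees with $\hat x$ in the variables that appear in (12), and so has the same error. □

**Remark 1.** It follows from (5) that

$$\max\Big\{\frac t{2\varepsilon^2},\frac{\ln r}\varepsilon\Big\}\le\Psi\le\max\Big\{\frac t{2\varepsilon^2},\frac{4\ln r}\varepsilon\Big\}.$$

Thus (3) is optimal up to an absolute factor once $\varepsilon$ and $\alpha$ are below an absolute constant. In part (ii) the unconstrained solution lies in $\mathcal X$. Consequently $\Psi$ is also the exact asymptotic threshold for the conditional statement of [3, Theorem 2].

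## 4. Regularization and the optimal sample size

We next ask how many samples are needed when any estimator is allowed. In optimal recovery, a tuned Tikhonov solution is worst-case optimal under norm-bounded noise [12]. We use such a solution to locate a small ball containing a good point, and then search that ball with the averaged stochastic gradient method of [13]. The algorithm is stated in the normalization $x_0=0$, $R=V=1$, so it requires knowledge of $V$.

**Algorithm 1.** *Given $\theta\in(0,1/2)$, let $N_2=\lceil\theta N\rceil$ and $N_1=N-N_2$.*

1. *From the first $N_1$ samples, compute $\tilde x=-(\hat H+\varepsilon I)^{-1}\hat b$. Let $\mathcal B$ be the ball of center $\tilde x$ and radius $\theta$.*
2. *Set $x^{(1)}=\tilde x$ and $\gamma=\theta/\sqrt{N_2}$. For $k=1,\dots,N_2$, let $x^{(k+1)}$ be the projection onto $\mathcal B$ of $x^{(k)}-\gamma\nabla_xf(x^{(k)},\delta^{(N_1+k)})$.*
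3. *Return $x^{\rm out}=N_2^{-1}\sum_{k=1}^{N_2}x^{(k)}$, which need not lie in $\mathcal X$.*

**Theorem 3.** *For every $\omega\in(0,1)$ there are $\theta$ and $\varepsilon_0>0$, depending only on $\omega$, such that the following holds for all $\varepsilon,\alpha\in(0,\varepsilon_0)$ and all $m,n$.*

*(i) If $N\ge(1+\omega)t/(8\varepsilon^2)$, then on every instance satisfying (A1)–(A2), Algorithm 1 achieves $\mathcal E(x^{\rm out})\le\varepsilon$ with probability at least $1-\alpha$.*

*(ii) If $N\le(1-\omega)t/(8\varepsilon^2)$, then every procedure, possibly randomized, that maps $N$ samples and $(\mathcal X,V,\varepsilon,\alpha)$ to a point of $\mathbb R^n$ has $\Pr\{\mathcal E>\varepsilon\}>\alpha$ on some such instance.*

**Proof.** We again argue along a sequence with $\varepsilon,\alpha\to0$.

(i) For $\theta$ small enough, $N_1\ge(1+\omega/2)t/(8\varepsilon^2)$. Apply (7), and Lemma 3 with $\kappa=1$, to the first $N_1$ samples. For this sample size $s\le\varepsilon/\sqrt{1+\omega/2}$. Since $-z^Td\le\|d\|-\|d\|^2$, with probability at least $1-\alpha/2-o(\alpha)$ we have

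$$\mathcal E(z)\le(s+\varepsilon)\|d\|-\varepsilon\|d\|^2+o(\varepsilon)\le\frac{(s+\varepsilon)^2}{4\varepsilon}+o(\varepsilon)\le(1-c_\omega)\varepsilon,$$

where $c_\omega>0$ depends only on $\omega$. On the same event, $z\in\mathcal B$ and $\|z\|\le6$. By Lemma 1, all gradients on $\mathcal B$ then have norm at most $L=15$.

Condition on the first $N_1$ samples, and let $G_k$ be the gradient used at step $k$. Projection is nonexpansive, so expanding $\|x^{(k+1)}-z\|^2$ and summing gives

$$\sum_kG_k^T(x^{(k)}-z)\le\frac{\theta^2}{2\gamma}+\frac{\gamma N_2L^2}2.$$

The variables $(\nabla\phi(x^{(k)})-G_k)^T(x^{(k)}-z)$ are martingale differences bounded by $4L\theta$. By Azuma's inequality and convexity, with probability at least $1-\alpha/4$,

$$\phi(x^{\rm out})-\phi(z)\le C\theta\sqrt{\ln(4/\alpha)/N_2}\le C\sqrt\theta\,\varepsilon.$$

It remains to choose $\theta$ with $C\sqrt\theta\le c_\omega$.

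(ii) We use Le Cam's two-point method. Let $h=(1+\varepsilon)\varepsilon<1/4$ and

$$f(x,T)=\big(\sqrt h\,x_1-T/(4\sqrt h)\big)^2,\qquad T\in\{-1,1\}.$$

This function has variation $1$ on the unit ball. Under the law $P_\pm$ with $ET=\pm4h$, we may take $x^*=(\pm1,0,\dots,0)$, and $\mathcal E(x)=h(x_1\mp1)^2$. Since $h>\varepsilon$, no point is $\varepsilon$-suboptimal under both laws. The two failure probabilities therefore sum to at least $\sum\min(P_+^N,P_-^N)$, where the sum runs over all sign sequences.

By Chebyshev's inequality, at least half of these sequences satisfy $|\sum_iT_i|\le\sqrt{2N}$. Hence the sum is at least

$$\frac12(1-16h^2)^{N/2}\Big(\frac{1-4h}{1+4h}\Big)^{\sqrt{N/2}}\ge\frac12\exp\big(-(1-\omega+o(1))t-O(\sqrt t)\big)>2\alpha.\qquad\square$$

## 5. Numerical comparison of the bounds

The first two examples in [3] have $r=n=3$, $\varepsilon=0.1$ and $\alpha=0.001$. The table compares the guaranteed sample sizes at these levels, for those examples and for a large problem.

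| | Bound (1) | Bound (3) |
|---|---|---|
| $r=n=3$ | $3{,}115{,}043$ | $10{,}913$ |
| $r=n=10^6$ | about $10^{12}$ | $21{,}087$ |

The value $10{,}913$ is comparable to the $10{,}000$ samples after which practical convergence was observed in [3, Section 5.1].

For $\varepsilon=0.01$ and $\alpha=0.001$, the transition in (5) occurs at $r=10^{37.5}$. Below it, $\Psi\approx34{,}539$, while the threshold of Theorem 3 is about $8{,}635$. These last two numbers are leading-order values rather than finite-sample guarantees, since we have not made $\varepsilon_0$ explicit.

## 6. Conclusions

Under the assumptions of [3], minimizing the empirical mean succeeds with a sample size of order $\varepsilon^{-2}\ln(2/\alpha)+\varepsilon^{-1}\ln\min(m,n)$. As $\varepsilon,\alpha\to0$, the exact worst-case threshold is (5), which reflects a competition between gradient noise and unobserved curvature. When $V$ is known, regularization followed by a short stochastic gradient phase removes the dependence on the dimension and attains the asymptotically optimal sample size $\ln(1/\alpha)/(8\varepsilon^2)$. The exact constants for fixed $\alpha$ are not determined here.
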